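# The updating rules that preserve belief functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fagin and Halpern showed that if every probability function consistent with a belief function is conditioned on an event, then the lower envelope of the results is again a belief function. We determine which other ways of updating have this property. We consider all single-valued rules that respond to evidence about a finite partition and are invariant under coarsening of the finite sample space, applied to priors that give each cell positive belief. No continuity is assumed. Such a rule preserves belief functions if and only if it is a *search rule*: it draws independent samples from the prior and accepts one of them, using a ranking of the cells and a random schedule that do not depend on the prior. We give a closed form for the updated belief function, and we also determine the rules that preserve $r$-monotonicity, for every $r\ge2$. It follows that, in this class, only Bayes' rule still yields belief functions when it is used twice, on logically independent partitions, before the envelope is taken.

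## 1 Introduction

Which ways of learning are open to an agent whose uncertainty is described by a belief function? If the belief function stands for the set of probability functions consistent with it, then any rule for updating probabilities suggests a rule for updating beliefs: update each member of the set, and take the lower envelope. The trouble is that a lower envelope need not be a belief function.

Fagin and Halpern [FH91] proved that it is one when the rule is conditioning (see also [Jaf92]). They remarked that other natural sets of probability functions seem to induce belief functions too, and that no general characterization was known. Conditioning is certainly not the only rule in use. There are also Jeffrey's rule, minimum cross-entropy, and many models of agents who underreact or overreact to evidence [DZ82, Gre80].

We give a characterization for the sets that arise by updating. We consider every single-valued rule that satisfies van Fraassen's requirement of representation independence [vF87], for evidence that concerns a finite partition. Such a rule always yields a belief function if and only if it can be carried out by a certain kind of search through independent samples from the prior. Conditioning on $B$ is the search that accepts the first sample in $B$. It is not hard to show that searches yield belief functions. The main result is the converse, in which continuity, a ranking of the cells, and the sampling procedure itself are all extracted from the axioms for belief functions.

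Earlier work on this question treats one rule at a time. Walley [Wal81] showed that conditioning preserves 2-monotonicity, and Sundberg and Wagner [SW92] proved the same for $r$-monotonicity. Posterior bounds under a likelihood are studied in [Was90, WK90], and Jeffrey's rule for imprecise models in [MV23]. Grove and Halpern [GH98] use representation independence to axiomatize the updating of arbitrary sets of probability functions, with no requirement on envelopes. There are also characterizations of operations applied directly to the numerical values of belief functions or distribution functions [Wag89, Res23]. Our problem differs from these in that an optimization over a set of probability functions stands between the rule and its result.

In Section 2 we define search rules, state the characterization, and illustrate it with the three prisoners problem. In Section 3 we use it to single out conditioning and Bayes' rule. Section 4 discusses its scope. The longer proofs are given in full in the appendix.

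## 2 Updating by search

All sample spaces are finite. For a set function $v$ on $S$ and $x\notin A$, let $\Delta_xv(A)=v(A\cup\{x\})-v(A)$. Suppose $v(\emptyset)=0$ and $v(S)=1$. We call $v$ *$r$-monotone* if
$$\Delta_{x_1}\cdots\Delta_{x_k}v(A)\ge0$$
whenever $1\le k\le r$ and $x_1,\dots,x_k$ are distinct points outside $A$. The belief functions are the $\infty$-monotone functions. Equivalently, they are the functions $Bel(A)=Pr(F\subseteq A)$, where $F$ is a random nonempty set. The distribution of $F$ is the *mass function*, and its possible values are the *focal sets* [Sha76, CJ89].

Let $\mathcal P_v$ be the set of probability functions $p$ with $p\ge v$. We use two standard facts.

**F1.** $\mathcal P_{Bel}$ consists of the distributions of those random points that can be coupled with $F$ so as to lie in $F$ [Dem67].

**F2.** If $v$ is 2-monotone, then for each chain of sets, some $p\in\mathcal P_v$ agrees with $v$ on the whole chain [Shp71].

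Fix $n\ge2$. A *frame* is a set $S$ partitioned into nonempty *cells* $E_1,\dots,E_n$. We think of the evidence as bearing only on which cell contains the true state. A probability function, or more generally a set function, is *admissible* if it is positive on every cell.

A *rule* $U$ assigns a probability function $U(p)$ to each admissible $p$ on each frame, subject to the following condition of representation independence.

**RI.** If $f:S\to S'$ maps each cell of $S$ onto the corresponding cell of $S'$, then $U(p\circ f^{-1})=U(p)\circ f^{-1}$.

Thus irrelevant distinctions within a cell do not affect the update. Write $s(p)$, or just $s$, for the vector of cell probabilities $s_i=p(E_i)$. The next lemma is essentially van Fraassen's [vF87].

**Lemma 2.1:** *The rules are exactly the maps of the form*
$$U(p)(x)=p(x)\,w_i(s)\qquad(x\in E_i),$$
*where the* weights *$w=(w_1,\dots,w_n)$ are nonnegative functions satisfying $s\cdot w(s)=1$.*

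**Proof:** Such maps clearly satisfy RI. Conversely, fix $s$ and $i$. If $A$ is a nonempty proper subset of $E_i$, collapse $A$, $E_i-A$, and each other cell to a point. By RI, $U(p)(A)=g(p(A))$ for a function $g$ on $[0,s_i]$ that does not depend on the frame. Using three points in $E_i$ gives $g(t+t')=g(t)+g(t')$. Since $g\ge0$, it is linear. RI also gives $U(p)(E_i)=g(s_i)+g(0)=g(s_i)$. Let $w_i(s)$ be the slope of $g$. ∎

For example, *Bayes' rule* with likelihood $L\ge0$, $L\neq0$, has weights $L_i/(L\cdot s)$. Conditioning on a union of cells is the case where each $L_i$ is 0 or 1. *Jeffrey's rule*, which resets the cell probabilities to $\theta_1,\dots,\theta_n$, has weights $\theta_i/s_i$.

For admissible 2-monotone $v$, define
$$v^U(A)=\inf_{p\in\mathcal P_v}U(p)(A).$$
We say that $U$ *preserves belief functions* if $Bel^U$ is a belief function for every admissible $Bel$ on every frame.

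We now describe the rules that do so. Number the cells from worst ($E_1$) to best ($E_n$). A *schedule* is a finite or infinite sequence of positive integers in which no integer occurs more than $n$ times. Given draws $X_1,X_2,\dots$ from $S$, an agent visits them in the order given by the schedule. On his first visit to a draw, he accepts it if it lies in $E_n$. On his second visit, he accepts it if it lies in $E_{n-1}$, and so on. He stops at the first acceptance.

We call $U$ a *search rule* if there are a numbering of the cells and a random schedule with the following property: for every admissible $p$, if the draws have distribution $p$ and are independent of each other and of the schedule, then the search stops almost surely and the accepted draw has distribution $U(p)$. Neither the numbering nor the distribution of the schedule may depend on $p$.

The schedule $1,2,3,\dots$ gives conditioning on $E_n$. Visiting draw 1 a total of $n$ times leaves $p$ unchanged. Running through $1,\dots,N$ a total of $n$ times picks the best of $N$ draws.

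**Theorem 2.2:** *Let $U$ be a search rule and $Bel$ an admissible belief function. Draw focal sets $F_1,F_2,\dots$ from its mass function, independently of each other and of the schedule. Let $R$ be the set of points that the search accepts for at least one choice of $x_1\in F_1,x_2\in F_2,\dots$. Then $Bel^U$ is a belief function, and its mass function is the distribution of $R$.*

**Proof:** Fix $A$. If $p\in\mathcal P_{Bel}$, then by F1 we can take independent draws $X_t\in F_t$ with distribution $p$. The accepted draw lies in $R$. So $R$ is almost surely nonempty, and $U(p)(A)\ge Pr(R\subseteq A)$.

We now find a $p$ that gives equality. If $F\not\subseteq A$, let $g(F)$ be a point of $F-A$ in the best possible cell. If $F\subseteq A$, let $g(F)$ be a point of $F$ in the worst possible cell. The distribution $p$ of $g(F_t)$ is in $\mathcal P_{Bel}$.

Let $\tau_t(x)$ be the step at which draw $t$ is tested for the cell of $x$, or $\infty$ if there is no such step. Better cells have earlier steps, and the search accepts the draw minimizing $\tau_t(X_t)$. Suppose that on the draws $g(F_1),g(F_2),\dots$ it accepts draw $t$. If $g(F_t)\notin A$, then $R\not\subseteq A$. If $g(F_t)\in A$, then $F_t\subseteq A$. For any choice of points $x_u\in F_u$, and any $u$ with $x_u\notin A$, we then have $u\ne t$ and
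$$\tau_u(x_u)\ge\tau_u(g(F_u))>\tau_t(g(F_t))\ge\tau_t(x_t).$$
So draw $u$ is not accepted, and $R\subseteq A$. Hence $U(p)(A)=Pr(R\subseteq A)$. ∎

For conditioning on $B$, we get $R=B\cap(F_1\cup\dots\cup F_T)$, where $F_T$ is the first focal set contained in $B$. In this case the proof needs only $Bel(B)>0$, so it recovers the main theorem of [FH91] for finite spaces.

Our main result is that there is no other way to preserve belief functions.

**Theorem 2.3:** *A rule satisfying RI preserves admissible belief functions if and only if it is a search rule.*

The proof goes through an analytic criterion, which is convenient for testing a given rule and which applies to every order of monotonicity. Given a numbering of the cells, put $c_j=s_1+\dots+s_j$, so that $c_0=0$ and $c_n=1$. We regard the weights as functions of $c=(c_1,\dots,c_{n-1})$ on
$$\Omega=\{c:0<c_1<\dots<c_{n-1}<1\}.$$
Write $\mathbf e_j$ for the $j$th unit vector. A function $f$ on $\Omega$ is *$r$-increasing* if
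$$\sum_{I\subseteq\{1,\dots,k\}}(-1)^{k-|I|}f\Big(c+\sum_{t\in I}\delta_t\mathbf e_{j_t}\Big)\ge0\tag{1}$$
whenever $1\le k\le r$, each $\delta_t>0$, and all the arguments lie in $\Omega$. The indices $j_t$ may repeat. We write $E_{\le j}$ for $E_1\cup\dots\cup E_j$, and define $E_{\ge j}$ and $E_{>j}$ similarly.

**Theorem 2.4:** *Let $U$ be a rule and let $2\le r\le\infty$. The following are equivalent.*

*(a) $v^U$ is $r$-monotone for every admissible $r$-monotone $v$.*

*(b) $Bel^U$ is $r$-monotone for every admissible belief function whose focal sets are disjoint and have at most two points.*

*(c) For some numbering of the cells, all the weights are continuous and $r$-increasing.*

*If (c) holds, then for every admissible 2-monotone $v$,*
$$v^U(A)=\sum_{i=1}^n a_i(A)\,w_i(c(A)),\tag{2}$$
*where*
$$a_i(A)=v(A\cap E_{\ge i})-v(A\cap E_{>i}),\qquad c_j(A)=v(A\cup E_{\le j})-v(A\cap E_{>j}).$$

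For conditioning on $B=E_2$ with $n=2$, formula (2) becomes the familiar $Bel(A\cap B)/(Bel(A\cap B)+Pl(\overline A\cap B))$. For Bayes' rule with $L_1\le\dots\le L_n$, the weights are
$$w_i(c)=\frac{L_i}{L_n-\sum_{j<n}(L_{j+1}-L_j)c_j}.$$
These are power series with nonnegative coefficients, so Bayes' rule is a search rule.

One consequence of (c) is particularly easy to check. If $s'=s+\delta(\mathbf e_i-\mathbf e_j)$, then the normalization of the weights gives
$$s\cdot(w(s')-w(s))=-\delta\,(w_i(s')-w_j(s')).\tag{3}$$
Applying this to adjacent cells, we see that (c) forces
$$w_1(s)\le\dots\le w_n(s)\quad\text{for all }s.\tag{4}$$
So the evidence must favor the cells in an order that does not depend on the prior.

Jeffrey's rule violates (4) under every numbering, as soon as two of the $\theta_i$ are positive. So does the rule of [Gre80] that makes the new cell probabilities proportional to $L_is_i^\gamma$, if all $L_i>0$ and $\gamma\ne1$. These rules can turn a belief function into an envelope that is not even 2-monotone.

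The classes in Theorem 2.4 are all different. For real $\gamma\ge1$, consider the rule that gives $E_{\le j}$ the new probability $c_j^\gamma$. Its weights are
$$w_i(c)=\gamma\int_0^1(tc_i+(1-t)c_{i-1})^{\gamma-1}\,dt,$$
and in particular $w_1=c_1^{\gamma-1}$. For $\gamma>1$, (4) forces the given numbering. Differentiating, we find that the rule preserves $r$-monotonicity exactly when $\gamma$ is an integer or $\gamma\ge r$.

**Example:** Consider the three prisoners problem as it is modeled in [FH91]. Write $xy$ for the outcome in which prisoner $x$ is pardoned and the jailer names $y$. The belief function puts mass $1/3$ on each of $\{ab,ac\}$, $\{bc\}$, and $\{cb\}$. Its consistent probability functions have $p(ab)=\alpha/3$, for $0\le\alpha\le1$. The cells are $E_1=\{ac,bc\}$ and $E_2=\{ab,cb\}$.

Suppose the jailer mumbles, and prisoner $a$ only thinks that he heard "$b$". If $a$ uses Jeffrey's rule to give $E_2$ probability $\theta\in(0,1)$, then the lower envelope $f$ satisfies
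$$f(\{cb\})=\frac\theta2,\qquad f(\{ab,cb\})=\theta,\qquad f(\{ab,cb,bc\})=\frac{1+\theta}2.$$
For $f$ to be 2-monotone we would need $f(\{cb,bc\})\le1/2$. However,
$$f(\{cb,bc\})=\min_{0\le\alpha\le1}\Big(\frac\theta{1+\alpha}+\frac{1-\theta}{2-\alpha}\Big)>\frac12.$$

Suppose instead that $a$ expresses his leaning toward $E_2$ by taking the better of two draws. By Theorem 2.2 he gets a belief function. It has mass $4/9$ on $\{cb\}$, mass $2/9$ on $\{ab,ac\}$, and mass $1/9$ on each of $\{bc\}$, $\{ab,bc\}$, and $\{ab,cb\}$. ∎

The characterization extends to an agent who combines several opinions while updating. An *$m$-ary rule* takes $m$ admissible probability functions on a frame to one probability function, and commutes with the maps in RI. In an *$m$-ary search rule*, each source has its own numbering of the cells and supplies its own sequence of draws, and a single schedule ranges over the draws of all the sources.

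**Theorem 2.5:** *Let $U$ be an $m$-ary rule. The lower envelope of $\{U(p^1,\dots,p^m):p^h\in\mathcal P_{Bel^h}\}$ is a belief function for all admissible $Bel^1,\dots,Bel^m$ if and only if $U$ is an $m$-ary search rule.*

## 3 Belief functions and Bayes' rule

Although there are many search rules, they are quite rigid. We show in the appendix (Lemma A.6) that the weights of a rule that preserves belief functions are power series in $c$ with nonnegative coefficients. If such a series vanishes at one point of $\Omega$, then it vanishes everywhere.

**Corollary 3.1:** *Let $U$ be a rule that preserves belief functions, and let $B$ be a nonempty union of cells, possibly all of $S$. If $U(p)=p(\cdot|B)$ for one admissible $p$, then this holds for every admissible $p$.*

**Proof:** The weights of the cells outside $B$ vanish at one point, and hence everywhere. By (4), the cells in $B$ are consecutive. Differentiating $\sum_i(c_i-c_{i-1})w_i=1$ gives
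$$w_{j+1}-w_j=\sum_i s_i\,\frac{\partial w_i}{\partial c_j}.$$
If $E_j$ and $E_{j+1}$ lie in $B$, then the left side vanishes at one point. So each $\partial w_i/\partial c_j$ vanishes there, and hence everywhere. Thus the cells in $B$ always have equal weights. ∎

Taking $B=S$, we see that a rule that preserves belief functions and leaves one admissible prior unchanged must leave them all unchanged. This excludes methods of minimal change. If a constraint on the cell probabilities is satisfied by some admissible priors but not by all, then no rule that enforces it, and leaves alone the priors that already satisfy it, can preserve belief functions. Minimum cross-entropy is one such rule.

Now suppose that an agent receives two pieces of evidence. They concern partitions $E_1,\dots,E_n$ and $E'_1,\dots,E'_{n'}$ that are *logically independent*, meaning that every $E_i\cap E'_j$ is nonempty. Applying $U$ to the first partition and then $V$ to the second defines a rule $U;V$ whose cells are these intersections. Note that the envelope is taken only once, at the end. Thus the loss of information between updates that is discussed in [FH91] plays no role here.

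**Theorem 3.2:** *For a rule $U$, the following are equivalent.*

*(a) $U$ is Bayes' rule for some fixed likelihood.*

*(b) $U;U$ preserves belief functions.*

*(c) $U;V$ preserves belief functions, where $V$ is conditioning on one cell $B$ of a two-cell partition.*

**Proof:** If (a) holds, then both composite rules are instances of Bayes' rule, so (b) and (c) hold. For the converses, it suffices to show that $w(s)$ and $w(s')$ are proportional for all $s,s'$. For then, with $L=w(s')$, normalization gives $w(s)=L/(L\cdot s)$.

Assume (b). If the prior gives $E_i\cap E'_j$ probability $s_is'_j$, then the first update does not change the probabilities $s'_j$. So the composite weight of that cell is $w_i(s)w_j(s')$. By (4) applied to $U;U$, the difference
$$w_i(s)w_j(s')-w_j(s)w_i(s')$$
cannot take both signs as $s$ and $s'$ vary. Exchanging $s$ and $s'$ negates it, so it is zero.

Assume (c). The cells $E_i-B$ all have weight zero. By Lemma A.4, applied in both directions, moving probability among them changes no composite weight. Give each $E_i\cap B$ probability $\epsilon$, where $\epsilon$ is smaller than every coordinate of $s$ and $s'$. Such moves then take the probabilities of the $E_i$ from $s$ to $s'$. The composite weights of the cells $E_i\cap B$ are proportional to $w(s)$ at the start and to $w(s')$ at the end. ∎

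## 4 Conclusions

Conditioning preserves belief functions because it can be carried out by rejection sampling. For each event, there is one way of choosing points from focal sets that is worst for that event on every run of the sampler. We have shown that, among representation-independent rules, a mechanism of this kind is always responsible. We have also shown that if belief functions are to survive two uses of such a rule, then the rule must be Bayes' rule. This argument for Bayes' rule makes no assumption about betting or about the order of updates.

Our results concern the sets obtained by applying a single-valued rule to the probability functions consistent with one or more belief functions. They do not decide whether an arbitrary given set induces a belief function. Nor do they cover rules that return a set of probability functions for a single prior, as in [GH98]. It would be interesting to know what replaces search in that setting.

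## Appendix: Proofs of Theorems 2.3–2.5

We first prove Theorem 2.4. It is clear that (a) implies (b). We begin with the closed form, which is used in both of the other implications.

Given $p$ and $A$, let $a_i=p(A\cap E_i)$ and $d_i=p(E_i-A)$. Then $U(p)(A)=H$, where
$$H=\sum_ia_iw_i(c)=1-\sum_id_iw_i(c).$$
For $1\le k<2n$, let $y_k$ be the sum of the first $k$ terms of the list $a_n,\dots,a_1,d_1,\dots,d_n$. Thus $y_k=p(C_k(A))$, where $C_1(A),\dots,C_{2n-1}(A)$ is the chain
$$A\cap E_{\ge n}\subseteq\dots\subseteq A\cap E_{\ge1}=A\subseteq A\cup E_{\le1}\subseteq\dots\subseteq A\cup E_{\le n-1}.$$
Both $y$ and $(a,c)$ are affine coordinate systems on the convex set $Y$ of nonnegative lists with sum 1 and all $a_i+d_i>0$. We regard $H$ as a function on $Y$.

**Lemma A.1:** *If the weights are continuous and 1-increasing, then $H$ is nondecreasing in $y$, and (2) holds for every admissible 2-monotone $v$.*

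**Proof:** Raising one coordinate of $y$ does one of three things.

- It moves mass from $a_i$ to $a_{i+1}$. Then $d$ is fixed and no weight rises.
- It moves mass from $d_1$ to $a_1$. Then the weights are fixed.
- It moves mass from $d_{i+1}$ to $d_i$. Then $a$ is fixed and no weight falls.

In each case $H$ does not fall. If $y\le y'$ are interior points of $Y$, we can get from $y$ to $y'$ by small steps of this kind, staying close to the segment between them. So $H(y)\le H(y')$. Boundary points are handled by mixing with an interior point and using continuity.

Every $p\in\mathcal P_v$ has $y_k\ge v(C_k(A))$ for all $k$, and by F2 some $p$ has equality for all $k$. Evaluating $H$ at this $p$ gives (2). ∎

**Proof that (c) implies (a):** Let $v$ be admissible and $r$-monotone. Each set function $y_k(A)=v(C_k(A))$ has nonnegative differences of orders 1 through $r$, since $C_k(A)$ is the union or intersection of $A$ with a fixed set.

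We claim that $a_i(A)$ and $c_j(A)$ have nonnegative differences of orders 1 through $r-1$. The function $c_j$ depends only on $A\cap E_{>j}$, and it is a telescoping sum of first differences of $v$ at the points of $E_{\le j}$. This proves the claim for $c_j$. A difference of $a_i$ vanishes if it involves a point outside $E_{\ge i}$. Otherwise, if it involves a point of $E_i$, then the subtracted term $v(A\cap E_{>i})$ contributes nothing. If it involves only points of $E_{>i}$, we telescope over $A\cap E_i$ as before. This proves the claim.

The function $H=\sum_ia_iw_i(c)$ is linear in $a$. So by (c) it has nonnegative differences of orders 1 through $r$ in the coordinates $(a,c)$.

Extend the set functions $y$, $a$, and $c$ multilinearly to $[0,1]^S$. The extensions describe a single map into $Y$. Their mixed derivatives in distinct variables are averages of the corresponding differences.

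Suppose for the moment that $H$ is smooth. For a set $K$ of points with $1\le|K|\le r$, the chain rule gives
$$\partial_KH(a,c)=\sum_\pi D^{|\pi|}H\big[\partial_J(a,c):J\in\pi\big],$$
where $\pi$ ranges over the partitions of $K$. If $\pi$ has at least two blocks, then each block has at most $r-1$ points, so the term is nonnegative. The term with one block equals $\nabla_yH\cdot\partial_Ky$, which is nonnegative by Lemma A.1. Integrating over a face of the cube shows that the corresponding difference of (2) is nonnegative.

In general, replace $y$ by $(1-\epsilon)y+\epsilon y^\circ$, where $y^\circ$ is interior to $Y$, and convolve $H$ with a smooth nonnegative kernel of small support. Convolution averages translates, so it retains both sets of inequalities for $H$ near the range of this map. The argument above then applies. Now shrink the kernel and let $\epsilon\to0$. ∎

We turn to the proof that (b) implies (c). Lemmas A.2–A.5 use (b) only for $r=2$.

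A *test* is a belief function whose focal sets are disjoint and consist of one singleton $\{z_l\}\subseteq E_l$ of mass $\lambda_l>0$ for each $l$, together with some pairs. Its consistent probability functions divide the mass of each pair arbitrarily between its two points. They satisfy $s(p)\ge\lambda$, and so $w_l(s(p))\le1/\lambda_l$. Let $\lambda_{\min}=\min_l\lambda_l$. Write $Pl^U(D)=\sup_pU(p)(D)$; by (b), this function is submodular.

For a set $D$ of paired points and a vector $\zeta$ with $0\le\zeta\le\lambda$, define
$$G_D(\zeta)=\sup_p\big(U(p)(D)+\zeta\cdot w(s(p))\big).$$
The key observation is that a single optimizer serves for every $\zeta$. Since we do not yet know that $w$ is continuous, we state this in terms of limits.

**Lemma A.2:** *For each test and each $D$, there is a limit $(p^*,w^*)$ of points $(p,w(s(p)))$, with $p$ consistent with the test, such that for all $\zeta$,*
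$$G_D(\zeta)=\sum_l\big(p^*(D\cap E_l)+\zeta_l\big)w^*_l.$$

**Proof:** As a supremum of affine functions with bounded slopes, $G_D$ is convex and continuous.

Suppose $h>0$ and $\zeta+2h\mathbf e_l\le\lambda$. Split $z_l$ into singleton focal sets of masses $\zeta_l$, $h$, $h$, and $\lambda_l-\zeta_l-2h$. Split each other $z_k$ into singletons of masses $\zeta_k$ and $\lambda_k-\zeta_k$, omitting any points of mass zero. Hypothesis (b) applies to the resulting belief function, and submodularity of its updated upper envelope gives
$$G_D(\zeta)+G_D(\zeta+2h\mathbf e_l)\le2G_D(\zeta+h\mathbf e_l).$$
Together with convexity, this shows that $G_D$ is affine in each variable separately. It is therefore a polynomial whose Hessian is positive semidefinite with zero diagonal. Such a Hessian is zero, so $G_D$ is affine.

By compactness, some limit $(p^*,w^*)$ attains the supremum at $\zeta=\lambda/2$. The affine function that it defines lies below $G_D$ and touches it at an interior point. So the two are equal. ∎

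A *transversal* $D$ contains exactly one point of each pair. Let $p_D$ be the consistent probability function that puts the mass of every pair on its point in $D$.

Any two distinct positive probability vectors $s,s'$ can be *joined* by a test. Let $\lambda$ be their coordinatewise minimum, and let $\delta=1-\sum_l\lambda_l$. For each $k,l$, use a pair with first point in $E_k$, second point in $E_l$, and mass $(s_k-\lambda_k)(s'_l-\lambda_l)/\delta$, provided this is positive. The first points form a transversal $D$ with $s(p_D)=s$. The second points form a transversal $D'$ with $s(p_{D'})=s'$.

**Lemma A.3:** *The weights are Lipschitz on compact sets of positive probability vectors. Moreover, for every transversal $D$ of a test,*
$$Pl^U(D)=U(p_D)(D)=1-\lambda\cdot w(s(p_D)).$$

**Proof:** Join $s$ and $s'$, and apply Lemma A.2 with $D=\emptyset$. Taking $\zeta$ along each axis shows that $w^*\ge w(s)$ and $w^*\ge w(s')$. Also $s(p^*)\cdot w^*=1$ and $s(p^*)\ge\lambda$. Hence
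$$s\cdot(w^*-w(s))=(s-s(p^*))\cdot w^*\le(s-\lambda)\cdot w^*\le\delta/\lambda_{\min}.$$
So $0\le w_l^*-w_l(s)\le\delta/\lambda_{\min}^2$, and the same holds for $s'$. Since $\delta=\|s-s'\|_1/2$, this proves the first statement. In particular, we always have $w^*=w(s(p^*))$ in Lemma A.2.

Now let $D$ be a transversal, and take $(p^*,w^*)$ for this $D$. The affine function $U(p_D)(D)+\zeta\cdot w(s(p_D))$ lies below $G_D$, and both equal 1 at $\zeta=\lambda$. Comparing slopes gives $w^*\le w(s(p_D))$. Also $p^*\le p_D$ at each point of $D$. So $Pl^U(D)=G_D(0)\le U(p_D)(D)$, and the reverse inequality is trivial. ∎

**Lemma A.4:** *Let $s'=s+\delta(\mathbf e_i-\mathbf e_j)$, where $s,s'$ are positive and $\delta>0$. If $w_i\ge w_j$ on the segment from $s$ to $s'$, then $w(s')\le w(s)$.*

**Proof:** The test joining $s$ and $s'$ has a single pair. Lemma A.2 with $D=\emptyset$ gives a point $s^*$ of the segment with $w(s^*)\ge w(s)$ and $w(s^*)\ge w(s')$. By (3), $s\cdot(w(s^*)-w(s))\le0$. Hence $w(s^*)=w(s)$. ∎

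**Lemma A.5:** *The difference $w_i-w_j$ does not take both signs.*

**Proof:** Suppose $w_i(s)>w_j(s)$ and $w_i(s')<w_j(s')$. Join $s$ and $s'$ by a test with singleton masses $\lambda$ and transversals $D,D'$. Multiply all its masses by $1-\epsilon$, and add a new pair $\{u,u'\}$ of mass $\epsilon$, with $u\in E_i$ and $u'\in E_j$. We work with this new test.

The transversals $D\cup\{u\}$ and $D\cup\{u'\}$ give the cell probabilities
$$s^+=(1-\epsilon)s+\epsilon\mathbf e_i,\qquad s^-=(1-\epsilon)s+\epsilon\mathbf e_j.$$
By continuity, there is $\eta>0$ such that, for all small $\epsilon$, we have $w_i-w_j\ge\eta$ on the segment between them. By Lemma A.4, the vector $q=w(s^-)-w(s^+)$ is nonnegative. By (3), $s^+\cdot q\ge\epsilon\eta$. Submodularity, monotonicity, and Lemma A.3 now give
$$
\begin{aligned}
Pl^U(\{u,u'\})-Pl^U(\{u'\})&\ge Pl^U(D\cup\{u,u'\})-Pl^U(D\cup\{u'\})\\
&\ge Pl^U(D\cup\{u\})-Pl^U(D\cup\{u'\})\\
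&=(1-\epsilon)\,\lambda\cdot q\ \ge\ (1-\epsilon)\lambda_{\min}\,\epsilon\eta.
\end{aligned}
$$
The same argument with $D'$ exchanges the roles of $u$ and $u'$. So for some $\kappa>0$ and all small $\epsilon$,
$$Pl^U(\{u,u'\})\ge\max\big(Pl^U(\{u\}),Pl^U(\{u'\})\big)+\kappa\epsilon.$$

On the other hand, every consistent $p$ satisfies
$$U(p)(\{u,u'\})\le\epsilon\max\big(w_i(s(p)),w_j(s(p))\big).$$
Moving all the mass of the new pair to the point with the larger weight changes the weights by $O(\epsilon)$, uniformly in $p$. So $Pl^U(\{u,u'\})$ exceeds the larger of $Pl^U(\{u\})$ and $Pl^U(\{u'\})$ by at most $O(\epsilon^2)$. This is a contradiction. ∎

**Proof that (b) implies (c):** By Lemma A.5, we can number the cells so that $w_1\le\dots\le w_n$ everywhere. Raising $c_j$ moves probability from $E_{j+1}$ to $E_j$. So by Lemmas A.3 and A.4, the weights are continuous and 1-increasing. Therefore (2) holds.

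Let $c$, $j_1,\dots,j_k$, and $\delta_1,\dots,\delta_k$ be as in (1). Form a test with pairs $\{u_t,u_t'\}$ of mass $\delta_t$, where $u_t\in E_{j_t}$ and $u'_t\in E_{j_t+1}$, and with
$$\lambda_l=c_l-c_{l-1}-\sum_{t:\,j_t=l-1}\delta_t.$$
These numbers are positive because all the arguments in (1) lie in $\Omega$. For $I\subseteq\{1,\dots,k\}$, formula (2) gives
$$Bel^U\big(\{z_l\}\cup\{u'_t:t\in I\}\big)=\lambda_l\,w_l\Big(c+\sum_{t\in I}\delta_t\mathbf e_{j_t}\Big).$$
Since $Bel^U$ is $r$-monotone, (1) holds for $w_l$. This completes the proof of Theorem 2.4. ∎

To prove Theorem 2.3, we must turn $\infty$-increasing weights into a schedule. We use Bernstein's theorem [Wid41, Chapter IV]: if $\phi$ is smooth on $(0,b)$, and $\phi$ and all its derivatives are nonnegative, then $\phi(t)=\sum_k\phi^{(k)}(0+)\,t^k/k!$ on $(0,b)$.

**Lemma A.6:** *A continuous, nonnegative, $\infty$-increasing function $f$ on $\Omega$ is the sum of a power series $\sum_\mu f_\mu c^\mu$ with nonnegative coefficients.*

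**Proof:** Convolving $f$ with smooth nonnegative kernels of small support gives functions $f_\epsilon\to f$ all of whose partial derivatives are nonnegative. For small $h>0$, Taylor's formula gives
$$h^{|\mu|}\partial^\mu f_\epsilon(c)/\mu!\le f_\epsilon(c+(h,\dots,h)).$$
So each derivative is locally bounded, uniformly in $\epsilon$. By the Arzelà–Ascoli theorem, $f$ is smooth and has nonnegative derivatives.

Since $\Omega$ is convex, each $\partial^\mu f$ is nondecreasing in the coordinatewise order. If $c,c'\in\Omega$, then $tc\in\Omega$ for $0<t\le1$, and $tc\le c'$ for small $t$. Hence, as $t\to0$, $\partial^\mu f(tc)$ tends to $\inf_\Omega\partial^\mu f$, which does not depend on $c$. Call this limit $\mu!f_\mu$, and apply Bernstein's theorem to $\phi(t)=f(tc)$ at $t=1$. ∎

**Proof of Theorem 2.3:** One direction is Theorem 2.2. For the other, suppose that $U$ preserves belief functions. By Theorem 2.4 and Lemma A.6, for some numbering of the cells we have $w_i(c)=\sum_\mu w_{i,\mu}c^\mu$, with all $w_{i,\mu}\ge0$. Every point of $[0,1)^{n-1}$ lies below a point of $\Omega$, so these series converge on $(-1,1)^{n-1}$. We may therefore compare coefficients in the identity
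$$\sum_{i=1}^n\sum_\mu w_{i,\mu}\,(c_ic^\mu-c_{i-1}c^\mu)=1.\tag{5}$$

We read (5) as a conservation law for a flow. This idea comes from Fiorini's proof [Fio04] of Falmagne's theorem on random utility [Fal78].

Form a directed graph whose vertices are the monomials in $c_1,\dots,c_{n-1}$, together with a sink $0$. For each $(i,\mu)$, put an edge from $c_ic^\mu$ to $c_{i-1}c^\mu$ that carries flow $w_{i,\mu}$. (Recall that $c_n=1$ and $c_0=0$.) By (5), the monomial 1 has outflow 1, and at every other monomial the outflow equals the inflow. Give $c^\mu$ the rank $\sum_j(n-j)\mu_j$. Each edge that does not end at the sink raises the rank by one.

Start a random walk at the monomial 1. At each step, choose an outgoing edge with probability proportional to its flow, and stop on reaching the sink. By induction on rank, the walk visits each monomial with probability equal to its outflow. So it uses edge $(i,\mu)$ with probability $w_{i,\mu}$.

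We translate the walk into a schedule. Let $\nu_u$ be the number of visits made so far to draw $u$. We maintain the invariant that the current vertex is $\prod_uc_{n-\nu_u}$. If the walk takes edge $(i,\mu)$, then by the invariant some draw $t$ has $n-\nu_t=i$. (For $i=n$, any unvisited draw has this property.) Append the least such $t$ to the schedule. This preserves the invariant, and the new step tests draw $t$ for $E_i$.

Given the schedule, the search stops at this step with value $x\in E_i$ exactly when $X_t=x$ and every other draw $u$ lies in $E_{\le n-\nu_u}$. This has probability
$$p(x)\prod_{u\ne t}c_{n-\nu_u}=p(x)\,c^\mu.$$
So the probability that the search accepts $x$ is $p(x)\sum_\mu w_{i,\mu}c^\mu=U(p)(x)$. These probabilities sum to 1, so the search stops almost surely. ∎

We remark that the schedules constructed here satisfy $\nu_1\ge\nu_2\ge\cdots$ at every step, so they are standard Young tableaux, finite or infinite, with at most $n$ columns. For $n=2$, they sample up to a random number of times in the hope of finding a point of $E_2$. This two-cell mechanism also appears as a model of selection in population genetics [GS18].

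**Proof of Theorem 2.5:** The proof of Theorem 2.2 applies, with $g$ defined for each source using that source's numbering.

For the converse, the function $g$ in Lemma 2.1 is now additive and nonnegative on a box in $\mathbb R^m$, and so it is linear. Thus
$$U(p^1,\dots,p^m)(x)=\sum_hp^h(x)\,w_{h,i}(s)\qquad(x\in E_i),$$
where $s$ lists all $mn$ cell probabilities, $w\ge0$, and $s\cdot w(s)=1$.

Let a test give each source its own singletons and pairs, on points to which the other sources give no mass. Lemmas A.2 and A.3 then hold with indices $(h,i)$, where two vectors are joined source by source. Lemmas A.4 and A.5 hold for any two cells of the same source; in the latter we rescale only that source. This gives each source a numbering under which all $mn$ weights are nondecreasing in its cumulative probabilities $c_{h,j}$.

Lemma A.1 holds with one chain for each source, since the sources can be optimized separately. The final test in the proof of Theorem 2.4, with each pair assigned to the appropriate source, shows that the weights are $\infty$-increasing on $\Omega^m$. The proof of Lemma A.6 applies unchanged to $\Omega^m$.

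Finally, the flow has an edge from $c_{h,i}c^\mu$ to $c_{h,i-1}c^\mu$ for each $(h,i,\mu)$. When the walk takes this edge, the schedule visits a draw of source $h$ that has been visited $n-i$ times. The computation of the acceptance probabilities is as before. ∎
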